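# Which Non-Iterative Theories of Permission Are Admissible in Deontic Logic?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Call a theory of strong permission *admissible* if it can be combined with every consistent body of obligations that meets its background conditions. We characterise admissibility for all non-iterative theories in a finite vocabulary, guarded free choice among them. The characterisation holds over twelve standard logics of obligation, including classical **ED**, monotonic **EMD** and Standard Deontic Logic **KD**. A theory is admissible exactly when it is validated by an explicit definition of its operators from obligation, its own propositional constants, a Stalnaker conditional and, where obligations aggregate, Anderson's constant. Hence admissibility of finite non-iterative theories over these logics is decidable, and it is coNP-complete for a fixed vocabulary. The same holds for conservativity. The proof extends the induced dual Ramsey theorem to monotone families of sets. We also determine the admissible guards for free choice in a basic test case, and we exhibit a logic between **EMD** and **KD** over which conservativity of non-iterative axioms is undecidable.

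## 1 Introduction and Background

Someone who is told "you may have soup or salad" concludes that each dish is allowed. The schema recording this inference is

$$P_s(x\vee y)\to P_sx\wedge P_sy. \tag{FCP}$$

It is notoriously hard to live with. If permission is monotonic, one permission yields all the others. If permission is merely closed under logical equivalence, a permission to do something still covers every way of doing it [10].

Governatori and Rotolo [7] asked whether free choice can nevertheless be admitted in a *classical* deontic logic, one that keeps the Boolean connectives and replacement of equivalents (**RE**). They separate strong permission $P_s$ from weak permission $P_w=\neg O\neg$, and they guard FCP by conditions on obligations:

$$
\begin{aligned}
\mathbf{D_s}:\quad& P_sx\to P_wx\\
\mathbf{AFCP_O}:\quad& P_s(x\vee y)\wedge O\neg x\to P_sy\\
\mathbf{AFCP_P}:\quad& P_s(x\vee y)\wedge P_wx\wedge P_wy\to P_sx\wedge P_sy.
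\end{aligned}
$$

Their six systems $\mathbf{FCP_1},\dots,\mathbf{FCP_6}$ all prove these schemata, and are meant to leave open the choice of a logic for obligation. Examining such systems one at a time leaves three problems unresolved.

- **Problem 1: Commitment Problem.** When does a theory of permission leave the obligations alone?
- **Problem 2: Interpretation Problem.** What can permission mean in a theory that does?
- **Problem 3: Decision Problem.** Can we recognise these theories by an algorithm?

We solve the three problems for theories without nested operators, over the standard logics of obligation defined in Section 4.1. The rest of this section summarises the answers. Section 2 introduces the ideas through examples, and Section 3 discusses earlier work. Section 4 gives the definitions and results, and Section 5 concludes. The proofs are in the Appendix.

### 1.1 Problem 1: Commitment Problem

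A single model shows only that a theory behaves well next to *some* obligations. We call a theory admissible if it is consistent with *every* consistent body of obligations meeting its background conditions. Conservativity is a special case. Freedom from permission explosion and resource sensitivity can be expressed in the same format.

### 1.2 Problem 2: Interpretation Problem

Neighbourhood semantics lets the permitted propositions be chosen afresh, and arbitrarily, for each body of obligations. Our main result, Theorem 4.2, shows that this freedom is never needed. Every admissible theory is validated by one explicit definition of permission, which uses only obligation, the theory's constants and a ranking of the worlds. Where obligations aggregate, it may also use a constant for the ideal worlds.

### 1.3 Problem 3: Decision Problem

Admissibility quantifies over bodies of obligations of unbounded size, so a decision procedure for derivability does not settle it. Theorem 4.2 replaces this quantifier by a finite list of definitions. Decidability, coNP-completeness for a fixed vocabulary, and finiteness of the number of maximal admissible sets of principles follow (Theorem 4.3). The choice of base logic matters: over a logic that tolerates one exception among the ideal worlds, the problem is undecidable (Theorem 4.6).

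## 2 Three Guiding Ideas

### 2.1 Principles and Cases

Free choice principles hold trivially when nothing is strongly permitted, so they must be tested on a *case*. A case consists of a background condition $\beta$ on obligations and a set $\Gamma$ of assumptions granting or withholding permissions. Constants $c,c_1,c_2,\dots$ name the particular matters in the case, while the variables $x,y,\dots$ are schematic.

**Example 2.1 (Soup).** Ordering soup, $c$, is not forbidden and is explicitly permitted. This should not strongly permit anything that can lawfully be done without ordering soup:

$$\beta=O\top\wedge P_wc,\qquad \Gamma=\{\,P_sc,\;\;P_w(x\wedge\neg c)\to\neg P_sx\,\}.$$

For the second example, let $\omega(x_1,\dots,x_n)$ be the conjunction of $O\top$ with the formulas $\neg Ot$, where $t$ ranges, up to equivalence, over the non-tautological Boolean combinations of $x_1,\dots,x_n$. It says that these matters are *unregulated*.

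**Example 2.2 (Fruit).** Permission to take an apple or a pear should not amount to permission to take both [3]:

$$\beta=\omega(c_1,c_2),\qquad \Gamma=\{\,P_s(c_1\vee c_2),\;\;\neg P_s(c_1\wedge c_2)\,\}.$$

### 2.2 Admissibility Is More than Consistency

Suppose one norm forbids soup with bread and another forbids soup without bread. In a logic without aggregation, this is compatible with the background of Example 2.1. Nevertheless:

$$
\begin{array}{lll}
1.&P_sc&\Gamma\\
2.&O\neg(c\wedge x)\wedge O\neg(c\wedge\neg x)&\text{the two norms}\\
3.&P_s((c\wedge x)\vee(c\wedge\neg x))&1,\ \mathbf{RE}\\
4.&P_s(c\wedge\neg x)&2,3,\ \mathbf{AFCP_O}\\
5.&\bot&2,4,\ \mathbf{D_s}
\end{array}
$$

The principles therefore carry a commitment about obligations that the case never stated. Here one extra variable exposes it. In general there is no evident bound on the number of variables needed.

### 2.3 Definitions as Certificates

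One way to exclude all such commitments is to define permission. Let $\Box$ express truth in all worlds, and put

$$P_sx:=P_wx\wedge\Box(x\to c). \tag{1}$$

Whenever the background of Example 2.1 holds, this definition validates $\mathbf{D_s}$, $\mathbf{AFCP_P}$ and $\Gamma$, whatever the other obligations are. We shall show that, once a conditional is available, *every* admissible theory has a certificate of this kind.

## 3 Two Related Lines of Work

### 3.1 Reductions of Permission

Anderson [1] defined the deontic operators from necessity and a constant. Van Benthem [4] treated strong permission as a sufficient condition for being in the clear, and (1) is a variant of that idea. Asher and Bonevac [2] replaced the strict conditional by a defeasible one. Governatori and Rotolo [7] object to that account, partly because it gives up **RE**, and proceed axiomatically. Piazza and Sabatini [15] have since treated guarded free choice in a proof system for default reasoning.

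These works study particular accounts of permission. Theorem 4.2 relates the two methods in general. Over a standard base, an admissible non-iterative axiomatisation is always sound for some reduction. The conditional can be taken to be Stalnaker's [20], which respects **RE**.

### 3.2 Non-Iterative Logics and Ramsey Theory

Lewis [13] proved that every classical logic with non-iterative axioms is complete for its finite neighbourhood frames, and is decidable if finitely axiomatised. Schröder and Pattinson [18] obtain conservativity for rule sets closed under resolution. To our knowledge, no characterisation or decision procedure was known for conservativity of arbitrary non-iterative axioms.

Deciding a logical question by passing to a homogeneous substructure goes back to Ramsey [17]. Our strategy is closest to the canonical functions of Bodirsky, Pinsker and Tsankov [5]. Here the structures are Boolean algebras with a family of obligatory elements.

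For normal obligations, the theorem of Graham and Rothschild [8] suffices. For arbitrary families we need a form of the induced theorem of Prömel [16]; see also [6, 19]. We prove it by the partite construction of Nešetřil and Rödl [14], in a form close to Junge's [12]. The version for monotone families appears to be new. Iterating the partite construction is a known device [11]. What we add is that each round at least halves the number of successive failures of monotonicity along a chain.

## 4 Admissible Theories of Permission

### 4.1 Language, Axioms and Inference Rules

A *vocabulary* consists of constants $c_1,\dots,c_k$, where $k\ge0$, and finitely many *new operators* $\Delta$ of any finite arities. Typically $P_s$ is one of them. Formulas are built from variables and constants by the Boolean connectives, $O$ and the new operators. A formula is *flat*, or non-iterative, if no operator occurs in the scope of another. A *context* is a flat formula without new operators.

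The logic **E** for $O$ has the tautologies, modus ponens, substitution and **RE**. A *base* is an extension of **E** by constant-free contexts. A *standard base* is axiomatised by some of the following, with **C** allowed only together with **M**:

$$
\begin{array}{ll}
\mathbf M:\ O(x\wedge y)\to Ox\wedge Oy\qquad&\mathbf C:\ Ox\wedge Oy\to O(x\wedge y)\\
\mathbf N:\ O\top&\mathbf D:\ \neg(Ox\wedge O\neg x).
\end{array}
$$

There are twelve standard bases. They include **ED** and **EMD**, on which the systems of [7] are built, and $\mathbf{KD}=\mathbf{EMCND}$. We write $L\oplus\Sigma$ for the extension of a base $L$ by the axioms $\Sigma$, with **RE** for every argument of every operator.

**Definition 4.1 (Admissibility).** A *theory* is a triple $(\Sigma,\Gamma,\beta)$, where

- $\Sigma$ is a set of constant-free flat formulas, the *principles*;
- $\Gamma$ is a set of flat formulas;
- $\beta$ is a context without variables.

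Let $\Gamma^*$ consist of all results of substituting Boolean formulas for the variables in members of $\Gamma$. The theory is *admissible over $L$* if, for every context $\chi$ such that $\beta\wedge\chi$ is $L$-consistent, $\Gamma^*\cup\{\beta,\chi\}$ is $(L\oplus\Sigma)$-consistent.

### 4.2 Semantics and Main Results

**Definition 4.2 (Situations).** A *situation* is a tuple $(W,\mathcal O,a,\kappa)$, where $W$ is a finite set, $\mathcal O\subseteq2^W$, $a\in W$ is the actual world, and $\kappa:W\to\{0,1\}^k$ is a surjection interpreting the constants. An *expansion* assigns to each $n$-ary new operator an $n$-ary relation on $2^W$.

Under a valuation of the variables, each Boolean formula $t$ has a truth set $\|t\|\subseteq W$. The formula $t$ is true iff $a\in\|t\|$, and $Ot$ is true iff $\|t\|\in\mathcal O$. The formula $\Delta(t_1,\dots,t_n)$ is true iff the truth sets stand in the assigned relation. A flat formula is *valid* if it is true under every valuation. An *$L$-situation* is one that validates the axioms of $L$.

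Surjectivity of $\kappa$ says that the constants are logically independent. The axioms **M**, **C**, **N** and **D** say respectively that $\mathcal O$ is upward closed, is closed under binary intersections, contains $W$, and contains no set together with its complement.

**Lemma 4.1.** *Let $L$ be a base.*

*(a) A theory $(\Sigma,\Gamma,\beta)$ is admissible over $L$ iff every $L$-situation satisfying $\beta$ has an expansion validating $\Sigma\cup\Gamma$.*

*(b) For $k=0$, the theory $(\Sigma,\emptyset,\top)$ is admissible over $L$ iff $L\oplus\Sigma$ is conservative over $L$, for $O$-formulas of any modal depth.*

**Definition 4.3 (Readings).** Let $L$ be a standard base. A *ranked situation* is a situation with a linear order on $W$. The conditional $t>u$ is true iff $\|t\|$ is empty or its least world belongs to $\|u\|$. We abbreviate $\neg t>\bot$ by $\Box t$. If $L$ contains **C**, we also allow Anderson's constant $\mathit{OK}$, whose truth set is $\bigcap\mathcal O$, taken to be $W$ when $\mathcal O$ is empty.

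A *reading* gives each new operator a definition

$$\Delta(x_1,\dots,x_n):=\delta_\Delta,$$

where $\delta_\Delta$ is a flat formula built from $x_1,\dots,x_n$, the constants, $O$, $>$ and, if allowed, $\mathit{OK}$. The reading is *correct* for $(\Sigma,\Gamma,\beta)$ if the expansion it defines validates $\Sigma\cup\Gamma$ in every ranked $L$-situation satisfying $\beta$.

**Theorem 4.2 (Reduction).** *A theory is admissible over a standard base $L$ iff it has a correct reading. The reading can be taken from a finite list computable from $L$ and the vocabulary.*

The sets $\Sigma$ and $\Gamma$ may be infinite. The theorem is unchanged if, following Stalnaker, we rank the actual world first, because every situation has such a ranking. Over **KD**, $Ot$ is equivalent to $\Box(\mathit{OK}\to t)$, so the conditional is the only operator needed.

The conditional cannot be replaced by $\Box$. Over **KD**, the reading $P_sx:=\mathit{OK}>x$ validates $P_sx\leftrightarrow\neg P_s\neg x$ and $O(x\leftrightarrow y)\to(P_sx\leftrightarrow P_sy)$. With exactly two ideal worlds, neither of them actual, these principles force $P_s$ to distinguish the two singletons. By symmetry, no definition from $O$, $\Box$ and $\mathit{OK}$ does so.

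**Theorem 4.3 (Decision).** *Let $L$ be a standard base.*

*(a) It is decidable whether a finite theory is admissible over $L$. In particular, for finite sets $\Sigma$ of principles, it is decidable whether $L\oplus\Sigma$ is conservative over $L$.*

*(b) For a fixed vocabulary, both problems are coNP-complete.*

*(c) For a fixed vocabulary and fixed $\Gamma$ and $\beta$, there are only finitely many maximal admissible sets of principles. Each is decidable, and every admissible set of principles is contained in one of them.*

### 4.3 Consequences for Free Choice

A *guard* is a constant-free context $G$, possibly with variables other than $x$ and $y$. It determines the principle

$$\mathbf{FCP}_G:\quad P_s(x\vee y)\wedge G\to P_sx\wedge P_sy.$$

We read the rules of [7] as schemata. For instance, their $\mathbf{IFCP_O}$ becomes $P_s(x\vee y)\wedge O(z\wedge\neg x)\to P_sy$. The next proposition needs only the easy direction of Theorem 4.2.

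**Proposition 4.4.** *Consider the case of Example 2.1.*

*(a) The set $\{\mathbf{D_s},\mathbf{FCP}_G\}$ is admissible over a standard base $L$ iff*

$$L\vdash O\top\wedge G\wedge P_w(x\vee y)\to P_wx\wedge P_wy.$$

*(b) None of $\mathbf{FCP_1},\dots,\mathbf{FCP_6}$ is admissible over $\mathbf{ED}$ or $\mathbf{EMD}$. Over $\mathbf{KD}$, exactly $\mathbf{FCP_1}$, $\mathbf{FCP_2}$, $\mathbf{FCP_4}$ and $\mathbf{FCP_5}$ are admissible.*

Thus, given $O\top$ and $\mathbf{D_s}$, the schema $\mathbf{AFCP_P}$ is the strongest admissible principle of this form.

Resource sensitivity, left open in [7], fares worse. Part (a) below adapts a familiar argument [10] to guarded principles. Part (b) uses the hard direction of Theorem 4.2. Write $x_I$ for $\bigwedge_{i\in I}x_i$.

**Proposition 4.5.** *Let $L$ be a standard base.*

*(a) If $L\oplus\Sigma\vdash\omega(x,y)\wedge P_s(x\vee y)\to P_sx$, then $\Sigma$ is inadmissible for the case of Example 2.2.*

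*(b) Let $q=2^{k+1}+1$. Every admissible theory remains admissible when the following formulas, for all $n\ge q$, are added to $\Gamma$:*

$$\omega(c_1,\dots,c_k,x_1,\dots,x_n)\wedge\bigwedge_{I\subseteq\{1,\dots,n\},\ |I|=q}P_sx_I\ \to\ P_s(x_1\wedge\dots\wedge x_n).$$

By (a), no guard that lets all unregulated options through secures resource sensitivity. By (b), no admissible theory can exclude the following pattern for unregulated cookies unrelated to its constants: whoever may have any $q$ of them may have them all.

### 4.4 A Limit to Decidability

Once operators may be nested in the principles, even consistency is undecidable [21]. Some restriction on the base is needed as well.

For $n\ge3$, let $T_n$ have worlds $\{0,\dots,n\}$, ideal worlds $R=\{1,\dots,n\}$, and

$$\mathcal O=\{X:|R\setminus X|\le1\}.$$

So an obligation tolerates one exception. Let **Tol** be the base axiomatised by the constant-free contexts valid in every $T_n$, for every choice of actual world.

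**Theorem 4.6.** *We have $\mathbf{EMD}\subseteq\mathbf{Tol}\subseteq\mathbf{KD}$. Given finitely many new operators and a finite set $\Sigma$ of principles, it is undecidable whether $\mathbf{Tol}\oplus\Sigma$ is conservative over $\mathbf{Tol}$.*

## 5 Conclusions

For non-iterative theories over the standard bases, the question of admissibility now has a general answer.

1. A theory is admissible exactly when it is sound for an explicit definition of its operators from obligations and a ranking of worlds, in the sense of Definition 4.3.
2. For finite theories this is decidable. With a fixed vocabulary it is exactly as hard as propositional validity.
3. Guarding free choice can prevent explosion. It cannot secure resource sensitivity if it grants free choice between all unregulated options.

We leave three questions open.

- Is admissibility decidable over bases with **C** but without **M**?
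- Is there a reduction theorem when the base is a preference logic of conditional obligation?
- Does Theorem 4.6 hold with a single unary new operator?

## Appendix A: Proofs

### A.1 Situations and Consistency

For a map $\pi:W'\to W$ and a family $\mathcal O'\subseteq2^{W'}$, put

$$\pi_*\mathcal O'=\{X\subseteq W:\pi^{-1}X\in\mathcal O'\}.$$

Relations on $2^{W'}$ are *pushed forward* in the same way. A *morphism* of situations is a map $\pi$, not necessarily onto, with $\pi(a')=a$, $\kappa\pi=\kappa'$ and $\pi_*\mathcal O'=\mathcal O$.

Preimages commute with the Boolean operations. So a flat formula is true under a valuation $v$ in the push-forward of an expansion iff it is true under $x\mapsto\pi^{-1}v(x)$ in the original. Hence *pushing an expansion forward along a morphism preserves validity*.

**Lemma A.1.** *If an expansion of an $L$-situation validates $\Sigma$, the flat formulas true in it under a given valuation form an $(L\oplus\Sigma)$-consistent set.*

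*Proof.* Make $W$ a neighbourhood frame. At $a$, use $\mathcal O$ and the given relations. At each $w\ne a$, use their push-forwards along the constant map with value $w$. The axioms are flat and constant-free, so they hold at every world under every valuation. The frame therefore validates $L\oplus\Sigma$, and the set in question is satisfied at $a$. ∎

**Proof of Lemma 4.1.** (a) Suppose the expansions exist, and let $\beta\wedge\chi$ belong to a maximal $L$-consistent set $\Theta$. Let $W$ be the set of truth assignments to the constants and the variables of $\chi$. Let $a$ be the assignment given by $\Theta$, and put $\|t\|\in\mathcal O$ iff $Ot\in\Theta$. This is well defined by **RE**. It gives an $L$-situation in which $\beta\wedge\chi$ is true under the natural valuation. Expand it so as to validate $\Sigma\cup\Gamma$, and hence $\Gamma^*$, and apply Lemma A.1.

Conversely, suppose the theory is admissible, and let $(W,\mathcal O,a,\kappa)$ be an $L$-situation satisfying $\beta$. Since $\kappa$ is onto, for large $n$ there is a surjection $\pi$ from the truth assignments to $c_1,\dots,c_k,x_1,\dots,x_n$ onto $W$ that preserves the values of the constants. For $X\subseteq W$, let the Boolean formula $t_X$ define $\pi^{-1}X$. Put

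$$\chi=t_{\{a\}}\wedge\bigwedge_{X\in\mathcal O}Ot_X\wedge\bigwedge_{X\notin\mathcal O}\neg Ot_X.$$

A right inverse of $\pi$ gives a valuation on $W$ with $\|t_X\|=X$ for all $X$. So $\beta\wedge\chi$ is $L$-consistent by Lemma A.1.

By admissibility, $\Gamma^*\cup\{\chi\}$ lies in a maximal $(L\oplus\Sigma)$-consistent set $\Theta$. Let $\Delta$ hold of $(X_1,\dots,X_j)$ iff $\Delta(t_{X_1},\dots,t_{X_j})\in\Theta$. Up to tautological equivalence, $X\mapsto t_X$ preserves the Boolean operations and the constants. By **RE**, a flat formula is therefore true under $v$ iff its instance under $x\mapsto t_{v(x)}$ belongs to $\Theta$. Thus the expansion validates $\Sigma\cup\Gamma$.

(b) Conservativity implies admissibility by definition. Conversely, by Lewis's theorem [13], a non-theorem of $L$ fails in a finite neighbourhood frame for $L$. Each world of the frame, with its neighbourhoods, determines an $L$-situation. Expanding all of these by (a) gives a frame for $L\oplus\Sigma$ in which the same formula fails. ∎

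### A.2 Gluing Situations

In Sections A.2–A.5, $L$ is a standard base.

In an $L$-situation, let $\gamma(w)$ record the truth values at $w$ of the constants, including $\mathit{OK}$ if $L$ contains **C**. Let $\mathcal C$ be the image of $\gamma$, and call the fibres of $\gamma$ *cells*. The *skeleton* of the situation is $(\mathcal C,\gamma_*\mathcal O,\gamma(a))$. There are finitely many skeletons, and the skeleton determines whether $\beta$ holds.

Fix a skeleton. A *set over $\mathcal C$* is a finite set with a map to $\mathcal C$, again written $\gamma$. Maps between such sets are required to commute with $\gamma$.

Let $F$ be a set over $\mathcal C$. Let $\pi_i:F\to B_i$ be a nonempty finite family of surjections onto $L$-situations with the fixed skeleton and obligations $\mathcal O_i$. We use the following terms.

- A set $\pi_i^{-1}Y$ is *positive* if $Y\in\mathcal O_i$, and *negative* if $Y\notin\mathcal O_i$.
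- The family is *coherent* if no set is both positive and negative.
- An *inversion* is a pair $X\subseteq Y$ with $X$ positive and $Y$ negative.
- The family is *faithful* if it is coherent and, when $L$ contains **M**, has no inversion.

**Lemma A.2.**

*(a) If the family is faithful, there is $\mathcal O_F\subseteq2^F$ that satisfies the axioms of $L$, has $(\pi_i)_*\mathcal O_F=\mathcal O_i$ for all $i$, and makes the fibres of $\gamma$ the cells of $F$.*

*(b) If $L$ contains $\mathbf C$, every family is faithful.*

*(c) The projections from the fibre product $\{(b_i)_i\in\prod_iB_i:\text{all }\gamma(b_i)\text{ are equal}\}$ form a faithful family.*

*Proof.* Let $\mathcal O_F$ consist of the positive sets, together with their supersets if $L$ contains **M**. Faithfulness says that $\mathcal O_F$ contains no negative set, which gives the push-forward equations.

Under **N**, the set $F$ is positive. Under **D**, the complement of a positive set is negative. So a complementary pair in $\mathcal O_F$ would contradict coherence or, under **M**, yield an inversion.

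Under **C**, the skeleton determines whether the $\mathcal O_i$ are empty. If they are, no set is positive. Otherwise the union of the $\mathit{OK}$ cells is positive, every positive set includes it, and no negative set does. Then $\mathcal O_F$ is the filter generated by that union. This proves (a) and (b).

For (c), the projections are onto because all cells are nonempty. Suppose $\pi_i^{-1}X\subseteq\pi_j^{-1}Y$ and $X\in\mathcal O_i$. We must show that $Y\in\mathcal O_j$ if **M** holds or if the two preimages are equal. This is immediate for $i=j$.

If $i\ne j$, any points of $B_i$ and $B_j$ with the same $\gamma$-value are coordinates of a common point. So for $Z=\gamma[X]$ we have $X\subseteq\gamma^{-1}Z$ in $B_i$ and $\gamma^{-1}Z\subseteq Y$ in $B_j$. Under **M**, the common skeleton gives $Y\in\mathcal O_j$. If the preimages are equal, the same argument in both directions shows that $X$ and $Y$ are unions of corresponding cells. Again $Y\in\mathcal O_j$. ∎

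### A.3 An Induced Dual Ramsey Theorem

Fix a ranked $L$-situation $B$, with obligations $\mathcal O_B$, and a finite nonempty set $V$. A *labelling* of a set over $\mathcal C$ is a map into $\mathcal C\times V$ whose first coordinate is $\gamma$.

Regard a labelling $g$ of $B$ as a map onto its image $A$. Its *deontic type* is $(A,g_*\mathcal O_B)$. Its *lists* give, for each cell, the values of $g$ on that cell in order of first occurrence. Its *type* consists of its deontic type and its lists.

A *system* $(F,\Pi)$ is a set $F$ over $\mathcal C$ with a nonempty set $\Pi$ of surjections $F\to B$. It is *$r$-Ramsey* if, for every $r$-colouring of the labellings of $F$, there is $\pi\in\Pi$ such that the colour of $g\pi$ depends only on the type of $g$.

**Theorem A.3.** *For every $r$ there is a faithful $r$-Ramsey system.*

We use two classical theorems. A surjection between finite linear orders is *rigid* if its values first occur in increasing order.

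- **Graham–Rothschild [8].** For all $j\le b$ and $r$ there is $n$ with the following property. For every $r$-colouring of the rigid surjections $[n]\to[j]$, there is a rigid $\varphi:[n]\to[b]$ such that all $g\varphi$, with $g:[b]\to[j]$ rigid, have the same colour.
- **Hales–Jewett [9].** For a finite nonempty alphabet $\mathcal E$, a *line* is a word $\ell\in(\mathcal E\cup\{*\})^n$ containing $*$. Write $\ell(e)$ for the result of replacing every $*$ by $e$. For every $r$ there is $n$ such that each $r$-colouring of $\mathcal E^n$ is constant on $\{\ell(e):e\in\mathcal E\}$ for some line $\ell$.

*Proof.* **Step 1: Ramsey systems exist.** We find systems in which the colour of $g\pi$ depends only on the lists of $g$.

Suppose there is one cell. The labellings with a given list are the rigid surjections onto that list. Rigid surjections compose, so it suffices to apply Graham–Rothschild once for each list.

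For several cells, argue by induction. Split $B$ into two unions of cells $B_1$ and $B_2$. Choose a system $H_2$ for $B_2$ and $r^{|V|^{|B_1|}}$ colours, and then a system $H_1$ for $B_1$ and $r^{|V|^{|H_2|}}$ colours. Let $\rho(f_1,f_2)$ colour the labellings of $H_1\sqcup H_2$. Colour $f_1$ by the function $\rho(f_1,\cdot)$ to obtain $\varphi_1$. Then colour $f_2$ by the function $g_1\mapsto\rho(g_1\varphi_1,f_2)$ to obtain $\varphi_2$. The map $\varphi_1\sqcup\varphi_2$ is as required.

If $L$ contains **C**, Lemma A.2(b) finishes the proof.

**Step 2: one round of the construction.** Let $(H,\Phi)$ be a system. A *picture* is a system $(F,\Pi)$ with a map $\iota:H\to F$ such that $\pi\iota\in\Phi$ for all $\pi\in\Pi$.

The initial picture $F_0$ is the fibre product of copies of $B$ indexed by $\Phi$. Its surjections are the projections $\mathrm{pr}_\varphi$, and $\iota(z)=(\varphi(z))_{\varphi\in\Phi}$. It is faithful by Lemma A.2(c).

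A *task* is a pair $(\tau,h)$, where $\tau=(A,\mathcal O_A)$ is a deontic type and $h$ is a labelling of $H$ with image $A$. Given a picture $(F,\Pi,\iota)$ and a task, put

$$\mathcal E=\{g\pi:\ \pi\in\Pi,\ g\text{ has deontic type }\tau,\ g\pi\iota=h\}.$$

If $\mathcal E$ is empty, leave the picture unchanged. Otherwise, note that for $e\in\mathcal E$ and $Z\subseteq A$:

$$e^{-1}Z\text{ in }F\text{ and }h^{-1}Z\text{ in }H\text{ are positive if }Z\in\mathcal O_A,\text{ and negative if }Z\notin\mathcal O_A. \tag{2}$$

Take $n$ from Hales–Jewett for $\mathcal E$ and $r$ colours. Let $F'$ consist of the families $(d_\ell)_\ell$, indexed by the lines, whose entries lie in a single cell of $F$ and satisfy

$$e(d_\ell)=e'(d_{\ell'})\quad\text{whenever}\quad\ell(e)=\ell'(e'). \tag{3}$$

Let $\lambda_\ell:F'\to F$ be the projections, and put $\Pi'=\{\pi\lambda_\ell:\pi\in\Pi,\ \ell\text{ a line}\}$. Let $\iota'(z)$ be the constant family with value $\iota(z)$. It satisfies (3) because $e\iota=h$ for all $e\in\mathcal E$.

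We need some further points of $F'$. Fix a position $i\le n$ and a point $d\in F$. Put

$$d_\ell=\begin{cases}d&\text{if }\ell_i=*,\\ \iota(z_\ell)&\text{if }\ell_i\in\mathcal E,\end{cases} \tag{4}$$

where $z_\ell$ is *any* point of $H$ with $h(z_\ell)=\ell_i(d)$. In both cases $e(d_\ell)$ is the value at $d$ of the $i$-th letter of $\ell(e)$. So this family belongs to $F'$. In particular every $\lambda_\ell$ is onto. Since $\lambda_\ell\iota'=\iota$, the triple $(F',\Pi',\iota')$ is a picture.

A *round* starts from $F_0$ and performs every task once, giving pictures $F_0,\dots,F_t$. Its *output* is $F_t$.

**Step 3: the output is Ramsey.** Let $s$ be the number of deontic types. We show that $F_t$ is $r$-Ramsey if either

1. $H$ is $r^s$-Ramsey, or
2. $H$ is coherent and $r$-Ramsey.

Let $\rho$ be an $r$-colouring of the labellings of $F_t$. We define maps $\Lambda_j:F_t\to F_j$ downwards, starting from the identity $\Lambda_t$.

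Consider the $j$-th task $(\tau,h)$, with alphabet $\mathcal E$. If $\mathcal E$ is empty, put $\Lambda_{j-1}=\Lambda_j$. Otherwise every word $w\in\mathcal E^n$ has the form $\ell(e)$, and by (3) the labelling $e\lambda_\ell$ depends only on $w$. Colour $w$ by $\rho(e\lambda_\ell\Lambda_j)$. Choose a monochromatic line $\ell$ and put $\Lambda_{j-1}=\lambda_\ell\Lambda_j$. Then $\rho(e\Lambda_{j-1})$ has the same value $b(\tau,h)$ for all $e\in\mathcal E$. Give $b$ arbitrary values wherever it remains undefined.

For $\varphi\in\Phi$, the map $\pi_\varphi=\mathrm{pr}_\varphi\Lambda_0$ is one of the surjections of $F_t$. Let $g$ have deontic type $\tau$, and let $(\tau,g\varphi)$ be the $j$-th task. Composing $g\,\mathrm{pr}_\varphi$ with the first $j-1$ chosen projections gives a letter of the $j$-th alphabet. Hence

$$\rho(g\pi_\varphi)=b(\tau,g\varphi).$$

In case 1, colour each labelling $h$ of $H$ by the vector $(b(\tau,h))_\tau$. In case 2, a labelling $h=g\varphi$ determines the deontic type $\tau$ of $g$, since $Z\in g_*\mathcal O_B$ iff $h^{-1}Z$ is positive. Colour such $h$ by $b(\tau,h)$, and the other labellings arbitrarily. In either case, the Ramsey property of $H$ gives $\varphi$ such that $\rho(g\pi_\varphi)$ depends only on the type of $g$.

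**Step 4: the output is coherent.** The picture $F_0$ is coherent. Suppose $F$ is coherent but $\lambda_\ell^{-1}X=\lambda_{\ell'}^{-1}Y$, with $X$ positive and $Y$ negative in $F$.

If $\ell$ and $\ell'$ have $*$ in a common position, (4) gives $X=Y$, which is impossible. Otherwise there are positions $i,j$ and letters $e,e'\in\mathcal E$ with

$$\ell_i=*,\quad\ell'_i=e',\qquad\ell_j=e,\quad\ell'_j=*. \tag{5}$$

By (4) at position $i$, whenever $h(z)=e'(d)$ we have $d\in X$ iff $\iota(z)\in Y$. Since $h$ is onto $A$, it follows that $X=e'^{-1}Z$ for some $Z\subseteq A$. Position $j$ likewise gives $Y=e^{-1}Z'$ for some $Z'\subseteq A$.

Pulling back along $\iota'$ yields $\iota^{-1}X=\iota^{-1}Y$, that is, $h^{-1}Z=h^{-1}Z'$. So $Z=Z'$. By (2), either $Y$ is positive or $X$ is negative. This contradicts the coherence of $F$.

One round applied to an $r^s$-Ramsey system therefore gives a coherent $r$-Ramsey system. If $L$ does not contain **M**, the proof is complete.

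**Step 5: removing inversions.** Suppose $L$ contains **M**. We claim that every picture in a round has the following property.

> $(\star)$ For every inversion $X\subseteq Y$, there are a negative set $S$ and a positive set $T$ of $H$ with $\iota^{-1}X\subseteq S\subseteq T\subseteq\iota^{-1}Y$.

The picture $F_0$ has no inversions. Assume $(\star)$ for $F$. Consider an inversion $\lambda_\ell^{-1}X\subseteq\lambda_{\ell'}^{-1}Y$ of $F'$, with $X$ positive and $Y$ negative in $F$. The preimages of its two sets under $\iota'$ are $\iota^{-1}X$ and $\iota^{-1}Y$.

If the two lines have $*$ in a common position, (4) gives $X\subseteq Y$, and $(\star)$ for $F$ applies. Otherwise take $i,j,e,e'$ as in (5), and put

$$U=h[\iota^{-1}X],\qquad U'=e'[X].$$

We record three inclusions.

- Since $h=e'\iota$, we have $U\subseteq U'$.
- If $h(z)=e'(d)$ with $d\in X$, then (4) at position $i$ gives $\iota(z)\in Y$. So $h^{-1}U'\subseteq\iota^{-1}Y$.
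- If $e(d)=h(z)$ with $\iota(z)\in X$, then (4) at position $j$ gives $d\in Y$. So $e^{-1}U\subseteq Y$.

In particular,

$$\iota^{-1}X\subseteq h^{-1}U\subseteq h^{-1}U'\subseteq\iota^{-1}Y. \tag{6}$$

Now use (2). If $U'\notin\mathcal O_A$, then $X\subseteq e'^{-1}U'$ is an inversion of $F$. If $U\in\mathcal O_A$, then $e^{-1}U\subseteq Y$ is an inversion of $F$. In these two cases, $(\star)$ for $F$ and (6) provide $S$ and $T$. In the remaining case, take $S=h^{-1}U$ and $T=h^{-1}U'$. This proves the claim.

Define the *depth* of a coherent system as the largest $p\ge0$ for which there is a chain

$$X_1\subseteq Y_1\subseteq X_2\subseteq\dots\subseteq X_p\subseteq Y_p$$

with all $X_i$ positive and all $Y_i$ negative. Coherence makes every inclusion strict, so the depth is finite.

The map $\iota^{-1}$ preserves positive and negative sets. By $(\star)$, a chain with $p$ pairs in the output gives a chain with $2p$ pairs in $H$. So a round applied to a coherent system at least halves its depth. By Steps 3 and 4, it also keeps the system coherent and $r$-Ramsey, with the same $r$. After finitely many rounds the depth is $0$, and the system is faithful. ∎

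### A.4 Reduction and Decision

**Proof of Theorem 4.2.** Every situation can be ranked, so a correct reading implies admissibility by Lemma 4.1.

For the converse, suppose the theory is admissible. Call an expansion *good* if it validates $\Sigma\cup\Gamma$. Let $m\ge1$ bound the arities of the new operators, and put $V=\{0,1\}^m$. In a ranked situation, a tuple $(X_1,\dots,X_m)$ corresponds to the labelling $g$ whose second coordinate records membership in the $X_i$. The *profile* of the tuple is the type of $g$ together with $g(a)$. Shorter tuples are padded with empty sets.

There are finitely many profiles, and each is defined by a formula of the kind allowed in readings. Indeed, for each potential value $u$ of $g$, let $t_u$ be the conjunction of literals defining $g^{-1}(u)$. Then:

- $u$ is a value of $g$ iff $\neg(t_u>\bot)$ is true;
- of two distinct values, $u$ occurs before $u'$ iff $(t_u\vee t_{u'})>t_u$ is true;
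- a set $Z$ of values belongs to $g_*\mathcal O$ iff $O\bigvee_{u\in Z}t_u$ is true;
- $g(a)=u$ iff $t_u$ is true.

A *table* assigns a truth value to each new operator at each profile. Taking disjunctions of the defining formulas turns a table into a reading. These readings form our finite list. It is computable, since including descriptions of unrealisable profiles does no harm.

A profile determines the skeleton of its situation. So it suffices to find, for each skeleton satisfying $\beta$, a table that gives good expansions on all ranked $L$-situations with that skeleton. Suppose there is none. For each table $i$, choose a ranked situation $B_i$ with that skeleton on which it fails.

*A common counterexample.* Let $B$ be the fibre product of the $B_i$. Give it the obligations from Lemma A.2, the actual world $a=(a_i)_i$, and the lexicographic order. The projections are morphisms.

Within a cell of $B$, the least point with $i$-th coordinate $b$ has all its other coordinates least in their cells, so it increases with $b$. Hence the projections are rigid on each cell, and taking preimages preserves profiles. The expansion of $B$ given by table $i$ therefore pushes forward to the expansion of $B_i$ given by table $i$. It follows that no table gives a good expansion of $B$.

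*A good table for $B$.* Let $r=2^{|V|\nu}$, where $\nu$ is the number of new operators. By Theorem A.3, take a faithful $r$-Ramsey system $(F,\Pi)$ for $B$, with $\mathcal O_F$ as in Lemma A.2.

Form $F^+=F\cup\{a^+\}$, where the new point $a^+$ is the actual world and $\kappa(a^+)=\kappa(a)$. Declare $X\subseteq F^+$ obligatory iff $X\cap F\in\mathcal O_F$. This is an $L$-situation. Each $\pi\in\Pi$ extends to a morphism $F^+\to B$ by $\pi(a^+)=a$. So $F^+$ satisfies $\beta$, and by Lemma 4.1 it has a good expansion.

A labelling $f$ of $F$ and a vector $\varepsilon\in V$ determine an $m$-tuple of subsets of $F^+$, where $\varepsilon$ says which of them contain $a^+$. Colour $f$ by recording, for every $\varepsilon$ and every new operator, whether the operator holds of the initial segment of this tuple of the appropriate length. This uses at most $r$ colours.

Choose $\pi\in\Pi$ such that the colour of $g\pi$ depends only on the type of $g$. Push the good expansion forward along $\pi$. The result is a good expansion of $B$ in which the value of each operator depends only on the type of $g$ and on $g(a)$. It is therefore given by a table, a contradiction. ∎

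**Proof of Theorem 4.3.** A reading is correct for a finite theory iff the conjunction of $\beta$ with the negated translation of $\bigwedge(\Sigma\cup\Gamma)$ is unsatisfiable in ranked $L$-situations. We show that a satisfiable flat formula $\psi$ in $O$, $>$ and $\mathit{OK}$ has a small model.

Let $\mathcal T$ consist of the arguments of $O$ and $>$ in $\psi$, the formula $\top$, the $2^k$ complete conjunctions of literals in the constants, $\mathit{OK}$ if allowed, and the negations of all these. In a model of $\psi$, retain only $a$ and the least world of each nonempty $\|t\wedge u\|$ with $t,u\in\mathcal T$. At most $|\mathcal T|^2+1$ worlds remain.

This preserves the surjectivity of $\kappa$ and the conditionals of $\psi$. It also preserves and reflects inclusion and disjointness between truth sets of members of $\mathcal T$. Take as obligatory the restrictions of those truth sets that were obligatory, closed upwards under **M**. Each $Ot$ with $t\in\mathcal T$ keeps its truth value, and the axioms of $L$ still hold. Under **C**, the new family is empty or is generated by the restriction of $\mathit{OK}$.

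The small model is described by its order, its valuation and at most $|\mathcal T|$ generating sets, with at most one needed under **C**. Such a description can be checked in polynomial time. Correctness of a reading is therefore decidable, and (a) follows from Theorem 4.2 and Lemma 4.1(b).

For a fixed vocabulary, the list of readings is fixed and the translations have linear size. Admissibility is then a finite disjunction of coNP conditions, so it is in coNP. For hardness, let $t$ be a constant-free Boolean formula. Then $(\{t\},\emptyset,\top)$ is admissible iff $t$ is a tautology. This proves (b).

For (c), consider the readings on the list that are correct for $(\emptyset,\Gamma,\beta)$. Each determines the decidable set of all principles that it validates under $\beta$. By Theorem 4.2, $\Sigma$ is admissible iff it is contained in one of these finitely many sets. ∎

### A.5 Free Choice

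**Proof of Proposition 4.4.** (a) Suppose the implication is provable. Under $\beta$, reading (1) then validates $\mathbf{D_s}$, $\mathbf{FCP}_G$ and $P_sc$. If $P_sx$ holds, $\|x\wedge\neg c\|$ is empty, so $O\top$ makes $P_w(x\wedge\neg c)$ false. Thus (1) is correct.

Otherwise the following formula is $L$-consistent:

$$\theta=O\top\wedge G\wedge P_w(x\vee y)\wedge\neg(P_wx\wedge P_wy).$$

Obtain $\chi$ from $\theta$ by simultaneously substituting $c\wedge x$ for $x$ and $c\wedge(y\vee\neg x)$ for $y$. The disjunction of the two substituted formulas is equivalent to $c$. Replacing $c$ by $x\vee y$ turns $\beta\wedge\chi$ into an equivalent of $\theta$, so $\beta\wedge\chi$ is $L$-consistent. But $\chi$ contradicts $P_sc$, by $\mathbf{FCP}_G$ and $\mathbf{D_s}$.

(b) All six systems prove $\mathbf{AFCP_O}$ and $\mathbf{D_s}$, so the derivation of Section 2.2 applies to them. Its second line is consistent with $\beta$ in **EMD**, and hence in **ED**. To see this, take the four assignments to $c$ and $x$, and let the obligatory sets be $W$, $\|\neg(c\wedge x)\|$ and $\|\neg(c\wedge\neg x)\|$.

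Over **KD**, consider the reading

$$P_sx:=P_wx\wedge O(x\to c).$$

It says that $\|x\wedge\mathit{OK}\|$ is a nonempty subset of $\|c\|$. Under $\beta$ it validates $\Gamma$, $\mathbf{D_s}$, $\mathbf{AFCP_O}$ and $P_s(x\vee y)\wedge P_wx\to P_sx$. Since $O$ is monotonic, these yield all the axioms and rules of $\mathbf{FCP_1}$, $\mathbf{FCP_2}$, $\mathbf{FCP_4}$ and $\mathbf{FCP_5}$.

In $\mathbf{FCP_3}$ and $\mathbf{FCP_6}$, the operator $P_s$ is monotonic, so $P_sc$ yields $P_s(c\vee x)$. The context $P_w(x\wedge\neg c)$ is **KD**-consistent with $\beta$ and implies $P_wx$. Then $\mathbf{AFCP_P}$ gives $P_sx$, contrary to $\Gamma$. ∎

**Proof of Proposition 4.5.** (a) The context $\chi=\omega(c_1,c_2,z)$ implies $\beta$. It is consistent: take all assignments as worlds and $\mathcal O=\{W\}$. By **RE**, $\chi$ implies $\omega(t,u)$ for any logically independent Boolean formulas $t,u$ in $c_1,c_2,z$.

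Applying the hypothesis to $c_1$ and $c_2$ turns $P_s(c_1\vee c_2)$ into $P_sc_1$. The formulas $c_1\wedge c_2$ and $c_1\wedge(\neg c_2\vee z)$ are logically independent, and their disjunction is equivalent to $c_1$. A second application gives $P_s(c_1\wedge c_2)$, contrary to $\Gamma$.

(b) Take a correct table from the proof of Theorem 4.2, and an $L$-situation satisfying $\beta$. If $L$ contains **C**, first discard all worlds outside $\mathit{OK}$, except for $a$ and at most one world for each value of $\kappa$, keeping $\kappa$ onto. Restrict the obligatory sets accordingly. The inclusion map is a morphism, so it suffices to expand the smaller situation. Rank the situation and expand it by the table.

Call a cell *inner* if it lies within $\mathit{OK}$. If $L$ lacks **C**, call every cell inner. *Mark* the actual world, the least world of each inner cell, and all worlds outside the inner cells. At most $q$ worlds are marked.

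Suppose $\omega(c_1,\dots,c_k,x_1,\dots,x_n)$ is true, and let $I$ be nonempty. Then $x_I$ splits every inner cell into two nonempty parts. If $L$ lacks **C**, the only obligatory set generated by the constants and $x_I$ is $W$. If $L$ contains **C**, the obligatory sets are those that include $\mathit{OK}$. In both cases the profile of $\|x_I\|$ depends only on which marked worlds satisfy $x_I$.

For each marked world that falsifies $x_1\wedge\dots\wedge x_n$, choose a conjunct that it falsifies. Extend the chosen indices to a set $I$ of size $q$. Then $x_I$ and the full conjunction have the same profile, so $P_s$ agrees on them. The added formulas are valid, and Lemma 4.1 applies. ∎

### A.6 Undecidability

**Proof of Theorem 4.6.** Every $T_n$ validates **M** and **D**, so $\mathbf{EMD}\subseteq\mathbf{Tol}$. Every constant-free **KD**-situation receives a morphism from some $T_n$ with actual world $0$: send three ideal worlds to each world of $\mathit{OK}$, and send $0$ to $a$. So the axioms of **Tol** are valid in all **KD**-situations. By the first paragraph of the proof of Lemma 4.1, they are theorems of **KD**.

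Next, $\mathbf{Tol}\oplus\Sigma$ is conservative iff every $T_n$, with every actual world, has an expansion validating $\Sigma$. Necessity follows from Lemma 4.1. For sufficiency, a **Tol**-consistent context is satisfiable in some $T_n$, since otherwise its negation would be an axiom. Lemmas A.1 and 4.1(b) then apply.

Let $\psi$ be a relational first-order sentence with equality, written with $\neg$, $\wedge$, $\exists$ and the variables $v_1,\dots,v_m$. Introduce a unary operator $\Diamond$, an operator $\Delta_Q$ of matching arity for each relation symbol $Q$, and an $m$-ary operator $\Delta_\theta$ for each subformula $\theta$. Let $\Sigma_\psi$ consist of three groups of principles.

1. Every new operator distributes over $\vee$ in each argument. Also $\neg\Diamond\bot$, and $\Delta(x_1,\dots,x_j)\to\Diamond x_i$ for each new operator $\Delta$ and each $i\le j$.
2. $P_w(x\vee y)\wedge\neg P_wy\to\Diamond x$ and $\Diamond(x\wedge y)\wedge\Diamond(x\wedge\neg y)\to P_wx$.
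3. Under the antecedent $\bigwedge_{i\le m}(\Diamond x_i\wedge\neg P_wx_i)$, the formula $\Delta_\psi(\bar x)$ and, for each subformula, the appropriate one of

$$
\begin{aligned}
\Delta_{Q(v_{i_1},\dots,v_{i_j})}(\bar x)&\leftrightarrow\Delta_Q(x_{i_1},\dots,x_{i_j}),\\
\Delta_{v_i=v_j}(\bar x)&\leftrightarrow\Diamond(x_i\wedge x_j),\\
\Delta_{\neg\theta}(\bar x)&\leftrightarrow\neg\Delta_\theta(\bar x),\\
\Delta_{\theta\wedge\theta'}(\bar x)&\leftrightarrow\Delta_\theta(\bar x)\wedge\Delta_{\theta'}(\bar x),\\
\Delta_{\exists v_i\theta}(\bar x)&\leftrightarrow\Delta_\theta(x_1,\dots,x_{i-1},\top,x_{i+1},\dots,x_m).
\end{aligned}
$$

In $T_n$, $P_w$ holds of $X$ iff $|X\cap R|\ge2$. By group 1, $\Diamond$ holds exactly of the sets that meet some fixed set $S$. Group 2 holds iff $S=R$. Indeed, its first formula, applied to two distinct ideal singletons, gives $R\subseteq S$. Its second, applied to $\{0,1\}$ and $\{0\}$, gives $0\notin S$. Conversely, both formulas are valid when $S=R$.

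Given $S=R$, group 1 says exactly that each remaining operator comes from a relation on $R$. The operator holds of $(X_1,\dots,X_j)$ iff that relation meets $X_1\times\dots\times X_j$. The antecedent in group 3 says that each $x_i$ contains exactly one ideal world. So group 3 states the first-order truth conditions on the domain $R$, together with the truth of $\psi$. Hence $T_n$ has an expansion validating $\Sigma_\psi$ iff $\psi$ has a model of size $n$.

Finally, given a Turing machine, the standard coding behind Trakhtenbrot's theorem [22] yields a sentence $\psi$ that has a model of size $n$ iff none of the first $n$ configurations of the machine on blank input is halting. Then $\mathbf{Tol}\oplus\Sigma_\psi$ is conservative over **Tol** iff the machine never halts. ∎
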